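# Convergence of Canonical Genetic Algorithms by Time Varying Mutation Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

It has been argued that time varying mutation probabilities alone cannot make the canonical genetic algorithm (CGA) converge to the global optimum. This paper examines that claim in Rudolph's Markov chain model, where crossover may be any stochastic matrix. If $k$ coding bits are padded with $\log_2 k+O(1)$ bits that the objective function ignores, then one fixed, purpose-built crossover operator and one explicit mutation schedule give convergence in probability for every positive objective function of the coding bits. The population may have any size $n\ge2$, selection is proportional and unscaled, and no best solution is saved. For fixed crossover operators and mutation probabilities at most $1/2$, the amount of padding is optimal up to an additive constant, because convergence forces the Hamming bound of coding theory. Moreover, no schedule of bounded variation can replace the one constructed, and the convergence cannot be made almost sure.

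**Keywords:** canonical genetic algorithm, global convergence, inhomogeneous Markov chains, Hamming bound

## 1 Introduction

Consider the optimization problem

$$\max\{g(x)\mid x\in\mathbb B^k\},\qquad \mathbb B=\{0,1\},\quad k\ge1,\quad 0<g<\infty .\tag{1}$$

Rudolph [1] proved that the CGA with a constant mutation probability does not converge to the global optimum of a nonconstant function, whatever the crossover operator, and that saving the best solution restores convergence. Citing Davis [2], he concluded that varying the mutation probability alone is of no help, and he identified selection as the obstacle.

Later work supports this view. The zero mutation limit of the CGA with conventional crossover gives positive probability to suboptimal populations [3], and negative results persist under bounded fitness scaling [4]. The convergence theorems of Cerf [5], Schmitt [6] and Suzuki [7] all let the selection pressure tend to infinity.

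This paper shows that selection need not be changed if crossover is allowed the generality it has in [1]. Let the strings have length $l=k+r$, where the last $r$ bits do not affect the fitness. One crossover operator and one schedule of mutation probabilities $p_t\in(0,1/2]$ are sought that give convergence for *every* problem (1). The results hold for each population size $n\ge2$.

* Such a pair exists if $2^r\ge16(l+1)$ (Theorem 4).
* It does not exist if $2^r<l+1$, and its crossover operator must alter some uniform population (Theorem 5 and Corollary 1).
* Its schedule must satisfy $\sum_t|p_{t+1}-p_t|=\infty$, which excludes monotone schedules (Theorem 6).
* Even if crossover varies with time too, $r=0$ is impossible, and so is almost sure convergence (Theorem 7).

The operator constructed is artificial, so the results on conventional crossover are not contradicted.

The closest ideas come from statistics with finite memory. A time invariant finite automaton cannot in general decide between two hypotheses with vanishing error [8]. Cover [9] showed that a time varying one can, by waiting for ever longer runs, and Koplowitz [10] showed that one spare state is needed. Cover's runs are used below, together with Barker's acceptance rule [11] and Hamming's code [12]. The new difficulty is that only the intensity of the noise may depend on time. Mutation must therefore deliver instructions to the population without destroying what the population has learned.

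Section 2 describes the algorithm and section 3 collects the tools. Section 4 contains the construction, and section 5 the lower bounds.

## 2 Canonical Genetic Algorithms with a Mutation Schedule

A population is an element of $\mathcal S=(\mathbb B^l)^n$, where $n\ge2$. Put $m=|\mathcal S|$ and write $[b]$ for the *uniform* population $(b,\dots,b)$. Let $f:\mathbb B^l\to(0,\infty)$ be the fitness function. Generation $t\ge1$ transforms $X_{t-1}$ into $X_t$ in three steps.

1. *Crossover* is a transition according to a stochastic matrix $\mathbf C$ on $\mathcal S$ that does not depend on $f$.
2. *Mutation* flips each of the $nl$ bits independently with probability $p_t$. The resulting population is $Y_t$.
3. *Selection* draws the $n$ members of $X_t$ independently from $Y_t$, with probabilities proportional to fitness.

The transition matrix is $\mathbf P(p_t)=\mathbf C\,\mathbf M(p_t)\,\mathbf S_f$. A *schedule* is a deterministic sequence $p_t\in(0,1/2]$.

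**Definition 1** ([1])
Let $Z_t$ be the largest fitness in $X_t$ and $f^*=\max f$. The algorithm *converges for $f$* if $P\{Z_t=f^*\}\to1$. □

**Definition 2**
The *padded version* of $g$ is the function $f(x,w)=g(x)$ on $\mathbb B^k\times\mathbb B^r$. □

Convergence for a single $f$ is trivial to arrange, since $\mathbf C$ could write down a maximizer. The question is whether the same operators can serve many functions.

Put $\gamma=\max f/\min f$ and $q=1/(n\gamma)$. Each draw selects any given position with probability at least $q$. This has three consequences.

* **(S1)** If $b$ occurs in $Y_t$, then $X_t=[b]$ with conditional probability at least $q^n$.
* **(S2)** For any $f,f'$ there is a $\kappa\ge1$ with $\kappa^{-1}\mathbf S_f\le\mathbf S_{f'}\le\kappa\mathbf S_f$ entrywise.
* **(S3)** Since $\mathbf M(p_t)$ is positive and $\mathbf S_f$ has a positive diagonal, $\mathbf P(p_t)$ is positive. Thus $X_t$ has full support for $t\ge1$.

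Let $O_f$ be the set of populations consisting entirely of maximizers of $f$.

**Lemma 1**
If the CGA converges for $f$, then $P\{X_t\in O_f\}\to1$. If $f$ is also nonconstant, then $p_t\to0$.

**Proof:**
By (S1),
$$P\{Z_t\ne f^*\}\ge q^nP\{Y_t\notin O_f\}\ge q^nP\{X_t\notin O_f\}.$$
Mutation turns the first individual into any given string with probability at least $p_t^l$. Hence $P\{Y_t\notin O_f\}\ge p_t^l$ for nonconstant $f$. □

## 3 Finite Markov Chains

Distributions are row vectors, $d_{TV}$ is the total variation distance, and $\|\cdot\|$ is the $\ell^1$ norm. Three standard results are needed.

**Theorem 1** (Doeblin's bound, see [13])
Let $\mathbf A$ be stochastic with stationary distribution $\pi$, and let all entries of $\mathbf A^N$ be at least $\varepsilon>0$. Then $d_{TV}(\lambda\mathbf A^j,\pi)\le(1-\varepsilon)^{\lfloor j/N\rfloor}$ for every distribution $\lambda$. □

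**Theorem 2** (Markov chain tree theorem [14])
The stationary probability of state $i$ in a finite irreducible chain is proportional to the sum, over all spanning trees directed towards $i$, of the product of the transition probabilities on the edges. □

Thus, if corresponding entries of two positive stochastic $m\times m$ matrices differ by a factor of at most $\kappa$, their stationary probabilities differ by a factor of at most $\kappa^{2m}$.

Let $\mathcal R$ be the ring of real rational functions of $p$ without a pole at $0$. Each of its elements is Lipschitz near $0$. It is a principal ideal domain in which every nonzero element is a unit times a power of $p$.

**Theorem 3** (Smith normal form, see [15])
Every square matrix over $\mathcal R$ can be written as $\mathbf U\,\mathrm{diag}(p^{e_1},\dots,p^{e_m})\,\mathbf W$, where $\mathbf U,\mathbf W$ are invertible over $\mathcal R$, $e_i\in\{0,1,\dots,\infty\}$, and $p^\infty=0$. □

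## 4 Markov Chain Analysis of a Convergent CGA

**Theorem 4**
Let $n\ge2$, $l=k+r$ and $2^r\ge16(l+1)$. There are a crossover matrix $\mathbf C$ and a schedule with $p_t\in\{1/(2t),\,1/(2t^2)\}$ such that the CGA converges for the padded version of every $g:\mathbb B^k\to(0,\infty)$, from every initial distribution. The schedule does not depend on $k$, $r$ or $n$.

The idea is as follows. The padding stores the time, modulo 3, since a mutation was last noticed. An error correcting code allows crossover both to notice a mutation and to undo it. The schedule confines almost all mutations to one residue class of generations, and each change of that class is read as an instruction.

**The encoding.** Put $N=2^k$ and identify $\mathbb B^k$ with $\mathbb Z_N$. Since $l\le2^{r-4}-1$, there is a binary parity check matrix with $r-4$ rows and $l$ distinct nonzero columns, the last $r-4$ being the unit vectors. Every string of $k+4$ bits then extends to a unique codeword, and distinct codewords have Hamming distance at least 3.

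A *record* is a triple $(x,\mu,\varphi)$ consisting of a solution $x\in\mathbb Z_N$, a direction $\mu\in\{-1,0,1\}$ and a phase $\varphi\in\mathbb Z_3$. A *label* $(\mu,\varphi,v)$ is one of the nine triples with $v=0$, or one of
$$(1,1,1),\qquad(0,1,1),\qquad(-1,1,-1).$$
Assign distinct strings of four bits to the twelve labels.

Let $\langle x,\mu,\varphi;v\rangle$ be the codeword whose first $k$ bits represent $x+v$ and whose next four bits represent the label $(\mu,\varphi,v)$. Its fitness is $g(x+v)$. The entry $v$ is omitted when it is zero. These codewords are called *intact*, and all other strings *damaged*. A string within distance 1 of $\langle x,\mu,\varphi;v\rangle$ has record $(x,\mu,\varphi)$. This is unambiguous. All remaining strings are given record $(0,0,0)$.

**The crossover operator.** Let the first individual have record $(x,\mu,\varphi)$.

* **(C0)** If it is intact, or if $\varphi=0$, output $[\langle x,\mu,\varphi+1\rangle]$.
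* **(C1)** If it is damaged and $\varphi=1$, output
$$\begin{array}{ll}
[\langle x,0,1\rangle]&\text{if }\mu=0,\\[2pt]
(\langle x,0,1\rangle,\ \langle x,1,1;1\rangle,\ \text{then }n-2\text{ copies of }\langle x,0,1;1\rangle)&\text{if }\mu=1,\\[2pt]
(\langle x,-1,1;-1\rangle,\ \text{then }n-1\text{ copies of }\langle x,0,1\rangle)&\text{if }\mu=-1.
\end{array}$$
* **(C2)** If it is damaged and $\varphi=2$, draw $\mu'$ uniformly from $\{-1,0,1\}$ and output $[\langle x+\mu,\mu',1\rangle]$.

All output strings are intact. If the first individual was damaged, they all have phase 1.

Suppose that (C1) is applied with $\mu\neq0$ and that no bit flips. After selection the first individual still has solution $x$ in its record. It has direction $\mu$ with probability $\rho(x,\mu)$ and direction $0$ otherwise, where
$$\rho(x,1)=\frac{g(x+1)}{g(x)+(n-1)g(x+1)},\qquad \rho(x,-1)=\frac{g(x-1)}{g(x-1)+(n-1)g(x)} .$$
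These probabilities satisfy
$$\rho(x,\pm1)\ge q,\qquad g(x)\,\rho(x,1)=g(x+1)\,\rho(x+1,-1).\tag{2}$$
Let $\mathbf G_1$ be this transition matrix on pairs $(x,\mu)$, with the pairs $(x,0)$ left fixed. Let $\mathbf G_2$ describe the transition $(x,\mu)\to(x+\mu,\mu')$ of (C2).

**The schedule.** A *round of order $K$* is the word consisting of $K$ ones followed by a two. *Stage $K$* consists of $K!$ such rounds. Concatenating the stages $K=1,2,\dots$ gives a sequence of instructions $d_1,d_2,\ldots\in\{1,2\}$. Put $a_j=d_1+\dots+d_j \bmod 3$.

Let $T_0=0$ and $T_j=2^{j^2}$ for $j\ge1$. *Block $j$* consists of the generations $T_{j-1}<t\le T_j$. Such a generation is *active* if $t\equiv a_j \pmod 3$ and $t<T_j$, and *quiet* otherwise. Set
$$p_t=\begin{cases}1/(2t)&\text{if }t\text{ is active},\\ 1/(2t^2)&\text{if }t\text{ is quiet}.\end{cases}\tag{3}$$

A *signal* occurs in generation $t$ if the first individual of $X_t$ is damaged. A block is *regular* if

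(i) no bit flips in its quiet generations,

(ii) at most one bit flips in each of its active generations, and

(iii) a signal occurs in at least one of its active generations.

Let $\delta_j$ be the probability that block $j$ is not regular, maximized over the population $X_{T_{j-1}}$.

**Lemma 2**
$\sum_j\delta_j<\infty$.

**Proof:**
Generation $t$ violates (i) or (ii) with probability at most $(nl)^2/t^2$, which is summable.

A signal occurs if exactly one bit flips and the first draw selects the affected string. Given any past, this has probability at least $2^{-nl}q\,p_t$. The sum of $p_t$ over the active generations of block $j$ is $\frac16(2j-1)\ln2+O(1)$. Therefore the probability that (iii) fails decreases exponentially in $j$. □

Let $\xi_j$ be the pair $(x,\mu)$ in the record of the first individual of $X_{T_j}$. Call $X_{T_j}$ *tuned* if that individual is intact and has phase $T_j-a_j \bmod 3$.

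**Lemma 3**
Let $j\ge2$.

(a) If block $j$ is regular, then $X_{T_j}$ is tuned.

(b) If in addition $X_{T_{j-1}}$ is tuned, then rule (C$d_j$) is applied exactly once in block $j$, and (C0) is applied in all its other generations.

(c) The distributions $\zeta_j$ of $\xi_j$ satisfy $d_{TV}(\zeta_j,\zeta_{j-1}\mathbf G_{d_j})\le\delta_{j-1}+\delta_j$.

**Proof:**
Let $s$ be the first active generation of block $j$ with a signal. In a regular block, mutation never changes a record, and signals occur only in active generations.

(a) Generation $s+1$ belongs to the block and is quiet. Its individuals have phase $1\equiv s+1-a_j$. Suppose the first individual of $X_t$ has phase $t-a_j$, where $s<t<T_j$. Either it is intact, or $t$ is active and the phase is $0$. In both cases (C0) is applied next and advances the phase by one. By induction the phase at time $T_j$ is $T_j-a_j$. Generation $T_j$ is quiet, so its individuals are intact.

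(b) Up to and including generation $s$, only (C0) is applied. The signal therefore has phase $s-a_{j-1}\equiv d_j$, and (C$d_j$) is applied in generation $s+1$. The later generations were treated in (a).

(c) Condition on a tuned population $X_{T_{j-1}}$. Let $E$ be the event that $s$ exists and that (i) and (ii) hold in the block up to and including generation $s+1$. This event is determined by the history up to time $s$ and the positions flipped in generation $s+1$. It involves neither the choice of $\mu'$ nor the selection draws of that generation. Hence, given $E$, the pair $(x,\mu)$ of the first individual of $X_{s+1}$ has distribution $\mathbf G_{d_j}(\xi_{j-1},\cdot)$.

Define $\xi'$ to be this pair on $E$, and an independent sample from the same distribution outside $E$. Then $\xi'$ has exactly that distribution, and $\xi'=\xi_j$ whenever the block is regular. The conditional error is thus at most $\delta_j$. The argument for (a), which also applies to block 1, shows that $X_{T_{j-1}}$ fails to be tuned with probability at most $\delta_{j-1}$. □

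Thus the CGA executes the instruction sequence up to a summable error. It remains to show that this sequence solves problem (1).

**Lemma 4**
The probability that the solution in $\xi_j$ maximizes $g$ tends to one.

**Proof:**
For $K\ge2$, consider an ideal chain with transition matrices $\mathbf G_{d_j}$, started in the true distribution just before the last instruction of stage $K-1$. By Lemmas 2 and 3(c), its distributions differ from the $\zeta_j$ by $o(1)$ as $K\to\infty$, uniformly over all later $j$.

In the ideal chain every subsequent round begins with a uniform direction independent of the solution. The solution changes only at the end of a round. A round of order $K$ moves it from $x$ to $x\pm1$ with probability $\frac13\rho(x,\pm1)^K$ and otherwise leaves it fixed. (For $N=2$ the two probabilities are added.) Call this transition matrix $\mathbf A_K$. By (2) it is reversible with respect to
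$$\pi_K(x)=g(x)^K\Big/\sum_y g(y)^K .$$
Staying and moving up each have probability at least $q^K/3$, so all entries of $\mathbf A_K^N$ are at least $(q^K/3)^N$. By Theorem 1, the distribution of the solution at the end of stage $K$ is within
$$\eta_K=\bigl(1-(q^K/3)^N\bigr)^{\lfloor K!/N\rfloor}$$
of $\pi_K$. Since $K!$ outgrows every exponential, $\eta_K\to0$.

Moreover $\pi_K\le\gamma\pi_{K+1}$, and hence $\pi_K\mathbf A_{K+1}^i\le\gamma\pi_{K+1}$ for all $i\ge0$. Throughout stage $K+1$ the ideal solution is therefore suboptimal with probability at most
$$\eta_K+\gamma\,\pi_{K+1}\{x\mid g(x)<\max g\},$$
which tends to zero. □

**Proof of Theorem 4:**
Let $t$ lie in block $j\ge3$. Suppose that blocks $j-1$ and $j$ are regular and that no bit flips in generations $t-1$ and $t$. This fails with probability at most $\delta_{j-1}+\delta_j+nl(p_{t-1}+p_t)$, which tends to zero.

Under these conditions $X_t$ is an output of (C0), so its coding bits equal the solution in its record. By Lemma 3(b), this is the solution in $\xi_{j-1}$ or in $\xi_j$. By Lemma 4, both are optimal with probability tending to one. □

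## 5 Discussion of results with respect to lower bounds

The construction uses an error correcting code, an operator that alters uniform populations, and an oscillating schedule. It gives only convergence in probability. None of these features can be avoided.

Fix any $\mathbf C$. Let $\Gamma$ be the directed graph on $\mathcal S$ whose edges are the positive entries of $\mathbf{CS}_f$. By (S2), it does not depend on $f$. A *sink* is a strongly connected component with no outgoing edge. A population is *safe for $f$* if every sink reachable from it is contained in $O_f$. A string $b$ is safe if $[b]$ is.

**Lemma 5**
If the CGA converges for $f$, then some string is safe for $f$ together with all its $l$ Hamming neighbors.

**Proof:**
Call a sink *bad* if it is not contained in $O_f$. Let $\varepsilon$ be $2^{-nl}$ times the least positive entry of $\mathbf{CS}_f$. In any generation, a given edge leaving the current population is followed without a flip with probability at least $\varepsilon$. From an unsafe population, a path of length at most $m$ leads to the complement of $O_f$. By Lemma 1,
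$$P\{X_t\text{ unsafe}\}\le\varepsilon^{-m}\sum_{u=0}^mP\{X_{t+u}\notin O_f\}\to0 .\tag{4}$$
Let $b_t$ be the first individual after crossover in generation $t$. Given $b_t$, the probability of $X_t=[b_t]$ is at least $2^{-nl}q^n$. Hence $P\{b_t\text{ safe}\}\to1$.

Suppose first that $\sum p_t<\infty$. If $b$ were unsafe, then with positive probability $X_1=[b]$, no further bit ever flips, and the chain enters a bad sink. This contradicts (4). So all strings are safe in this case.

Now let $\sum p_t=\infty$, and assume that each safe string $b$ has an unsafe neighbor $b'$. Choose an arbitrarily late interval $I$ of generations with $1\le\sum_{t\in I}p_t\le2$, and put $T=\max I+m$. For $t\in I$ let $E_t$ be the event that

* $b_t$ is safe, the only flip of generation $t$ turns it into $b_t'$, and $X_t=[b_t']$;
* no bit flips in generations $t+1,\dots,T$, and $X_T$ lies in a bad sink.

Since $1-p\ge4^{-p}$ for $0\le p\le1/2$, for late $I$ we have
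$$P(E_t)\ge\tfrac12\cdot p_t2^{-nl}\cdot q^n\cdot\varepsilon^m\cdot4^{-nl(2+m)}=c\,p_t ,$$
where $c>0$ does not depend on $I$. The events are disjoint, because on $E_t$ the last flip up to time $T$ occurs at $t$. Thus $P\{X_T\text{ unsafe}\}\ge c$, contradicting (4). □

**Theorem 5**
Fix $n$ and $\mathbf C$. Let $f_1,\dots,f_J$ have pairwise disjoint sets of maximizers. If for each $f_i$ some schedule and some initial distribution give convergence, then
$$J\le\frac{2^l}{l+1}.$$

**Proof:**
Some sink is reachable from every population, and the sets $O_{f_i}$ are disjoint. Hence no string is safe for two of the functions. Lemma 5 therefore provides $J$ disjoint Hamming balls with $l+1$ elements each. □

**Corollary 1**
Let $r_0(k)$ be the least $r$ with $2^r\ge k+r+1$. For $k\ge2$ and $n\ge2$, the least number of padding bits with which one crossover matrix and one schedule give convergence for all problems (1) lies between $r_0(k)$ and $r_0(k)+5$. In particular, it is $\log_2k+O(1)$. No amount of padding suffices if $\mathbf C$ fixes all uniform populations.

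**Proof:**
For the lower bound, apply Theorem 5 to the padded versions of $2^k$ functions with distinct unique maximizers. For the upper bound, note that $2^{r_0}\ge8$. Hence $2^{r_0+5}\ge16(k+r_0+6)$, and Theorem 4 applies.

If $\mathbf C$ fixes all uniform populations, then each $\{[b]\}$ is a sink, so the safe strings are exactly the maximizers. When $g$ has a unique maximizer, the maximizers of its padded version contain no Hamming ball of radius one. Lemma 5 then excludes convergence. □

The next theorem is a version of Davis's negative result that holds for every crossover matrix and any amount of padding. It is related to the analysis of rare transitions under monotone schedules by Tsitsiklis [16], but assumes neither monotonicity nor any structure of the chain without mutation. The Smith form has been used to separate time scales in control theory [17].

**Theorem 6**
Let $f$ and $f'$ have disjoint sets of maximizers. For any $\mathbf C$ and any schedule with $\sum_t|p_{t+1}-p_t|<\infty$, the CGA does not converge for both $f$ and $f'$.

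**Proof:**
Assume convergence for $f$, and let $\lambda_t$ be the distribution of $X_t$ under $f$. Since $f$ is nonconstant, $p_t\to0$. Finitely many generations will be discarded whenever necessary. For each $h\in\mathcal R$, the sequence $h(p_t)$ is then bounded and of bounded variation.

*Step 1: an almost stationary vector for $f$.* By Theorem 3, write
$$\mathbf P(p)-\mathbf I=\mathbf U(p)\,\mathrm{diag}(p^{e_i})\,\mathbf W(p).$$
The left side is singular, so some $e_i$ is infinite. Let $\alpha$ be the largest number among $0$ and the finite $e_i$ for which $\sum p_t^\alpha=\infty$. Let $\beta$ be the least $e_i$ exceeding $\alpha$. Then $\sum p_t^\beta<\infty$.

Let $\nu$ be a limit point, as $T\to\infty$, of
$$\sum_{t\le T}p_t^\alpha\lambda_{t-1}\Big/\sum_{t\le T}p_t^\alpha .$$
By Lemma 1, $\nu(O_f)=1$.

Suppose $e_i\le\alpha$. Let $u_i$ be column $i$ of $\mathbf U$, and let $h$ be $p^{\alpha-e_i}$ times column $i$ of $\mathbf W^{-1}$. Then $(\mathbf P-\mathbf I)h=p^\alpha u_i$, so
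$$\sum_{t\le T}p_t^\alpha\lambda_{t-1}u_i(p_t)=\sum_{t\le T}(\lambda_t-\lambda_{t-1})h(p_t).$$
Summation by parts shows that the right side is bounded. Dividing by $\sum_{t\le T}p_t^\alpha$ and passing to the limit gives $\nu u_i(0)=0$.

Consequently the vector $\tilde\nu(p)=\nu\,\mathbf U(0)\mathbf U(p)^{-1}$ satisfies, for some constant $c_0$ and all small $p$,
$$\tilde\nu(0)=\nu,\qquad\|\tilde\nu(p)(\mathbf P(p)-\mathbf I)\|\le c_0\,p^\beta .\tag{5}$$

*Step 2: transfer to $f'$.* Put $\mathbf P'(p)=\mathbf{CM}(p)\mathbf S_{f'}$ and take $\kappa$ from (S2). Choose $\Lambda>0$ with $\kappa^{2m}c_0/\Lambda\le1/8$, and set $\theta=\Lambda p^\beta$. For small $p>0$, let $\sigma(p)$ and $\sigma'(p)$ be the stationary distributions of the positive matrices
$$(1-\theta)\mathbf P(p)+\theta\,\mathbf 1\nu\qquad\text{and}\qquad(1-\theta)\mathbf P'(p)+\theta\,\mathbf 1\nu ,$$
where $\mathbf 1$ is the column of ones. Theorem 2 gives $\sigma'\le\kappa^{2m}\sigma$.

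If $\beta$ is finite, the identity
$$\sigma-\tilde\nu=(1-\theta)(\sigma-\tilde\nu)\mathbf P+(1-\theta)\tilde\nu(\mathbf P-\mathbf I)+\theta(\nu-\tilde\nu)$$
and (5) yield $\|\sigma-\tilde\nu\|\le c_0/\Lambda+\|\nu-\tilde\nu\|$. If $\beta=\infty$, then $\theta=0$, and (5) shows that $\tilde\nu$ is a multiple of $\sigma$, with a factor tending to one. In both cases $\|\sigma-\nu\|\le c_0/\Lambda+o(1)$ as $p\to0$. Hence $\sigma'(p)$ gives $O_f$ probability at least $3/4$ for small $p$.

*Step 3: the chain for $f'$ can be trapped.* The entries of $\sigma'(p)$ are rational in $p$ and bounded for small $p>0$, so they belong to $\mathcal R$. Also $\|\sigma'\mathbf P'-\sigma'\|\le2\theta$. Start the chain for $f'$ at time $T$ in distribution $\sigma'(p_T)$. By induction, its distribution at any time $t\ge T$ differs in norm from $\sigma'(p_t)$ by at most
$$\sum_{u>T}\bigl(\|\sigma'(p_u)-\sigma'(p_{u-1})\|+2\Lambda p_u^\beta\bigr).$$
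For large $T$ this is at most $1/4$. The chain then lies in $O_f$ with probability at least $1/2$ at each later time.

By (S3), the actual distribution at time $T$ dominates a positive multiple of $\sigma'(p_T)$. Thus $\liminf P\{X_t\in O_f\}>0$ under $f'$. Populations in $O_f$ contain no maximizer of $f'$, so the CGA does not converge for $f'$. □

The exponent in this theorem is sharp, since schedule (3) satisfies $\sum|p_{t+1}-p_t|^a<\infty$ for every $a>1$.

Finally, two obstructions remain even when crossover and mutation vary arbitrarily with time. The first is an analogue of the need for a spare state in [10].

**Theorem 7**
Replace $\mathbf{CM}(p_t)$ by any sequence of positive stochastic matrices $\mathbf V_t$ that do not depend on the fitness function.

(a) There is a function on $\mathbb B^l$ with a unique maximizer for which the algorithm does not converge.

(b) Let $f,f'$ be padded versions of functions with different unique maximizers. If the algorithm converges for $f'$, then under $f$ almost surely $Z_t\ne f^*$ infinitely often.

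**Proof:**
Property (S1), the full support in (S3) and the first assertion of Lemma 1 remain valid.

(a) For each string $b$ choose a function $f_b$ with unique maximizer $b$, and assume convergence for all of them. Let $q$ be the least of their selection bounds. Put
$$\varepsilon_t(b)=1-\mathbf V_t([b],[b])<1,\qquad\varepsilon_t=\max_b\varepsilon_t(b).$$
Under $f_b$ we have $P\{X_{t-1}=[b]\}\to1$ and
$$P\{Z_t\neq f_b^*\}\ge P\{X_{t-1}=[b]\}\,\varepsilon_t(b)\,q^n .$$
Hence $\varepsilon_t\to0$.

If $\sum\varepsilon_t<\infty$, then with positive probability the chain stays forever in a suboptimal uniform population, a contradiction.

Otherwise there are infinitely many disjoint intervals $I$ on which $\varepsilon_t\le1/2$ and $1\le\sum_I\varepsilon_t\le2$. Some $b$ satisfies $\sum_I\varepsilon_t(b)\ge2^{-l}$ for infinitely many of them. Under $f_b$, consider for each $t\in I$ the event that $X_{t-1}=[b]$, that $X_t$ is a different uniform population, and that it is unchanged until the end of $I$. These events are disjoint. For late $I$ they have probabilities at least $\frac12\varepsilon_t(b)q^n4^{-2}$. The optimum is therefore absent at the end of $I$ with probability at least $2^{-l-5}q^n$, again a contradiction.

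(b) Suppose that, under $f$, with positive probability $Z_t=f^*$ for all large $t$. By (S1) and the conditional Borel–Cantelli lemma, almost surely on this event $Y_t\in O_f$ for all large $t$. Hence there are $T\ge1$ and $i\in\mathcal S$ with
$$P\{Y_t\in O_f\text{ for all }t>T\mid X_T=i\}>0 .$$
Both functions are constant on the maximizers of $f$, so $\mathbf S_f$ and $\mathbf S_{f'}$ have the same rows on $O_f$. The displayed probability is therefore the same under $f'$. Since $X_T$ has full support, the algorithm does not converge for $f'$. □

## 6 Conclusions

In the model of [1], unscaled proportional selection does not by itself prevent convergence to the global optimum. With a suitable fixed crossover operator and $\log_2k+O(1)$ noncoding bits, a time varying mutation probability suffices for all objective functions of $k$ bits. The number of noncoding bits is optimal up to five, because any successful operator must correct single mutations. Theorem 6 shows that the phenomenon cannot occur under the monotone schedules suggested by simulated annealing.

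The construction settles a question of possibility, and no claim of efficiency is made for it. It applies crossover in every generation, and the amount of padding needed when the crossover probability is below one remains open. So does the exact additive constant in Corollary 1.
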